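# MORE ANCHORS, FASTER RATES: THE EXCESS RISK OF UNBALANCED OPTIMAL TRANSPORT CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far the statistical guarantee for the anchor model of local and unbalanced optimal transport can be improved. The existing bound has order $dk/\sqrt n$ for $k$ anchors, $n$ samples and dimension $d$. We consider a fixed encoder with features of norm at most $M$, the squared Euclidean cost, uniform reference distributions, no reconstruction term, and fixed penalties $\lambda_1<\lambda_2\le\infty$. For $k\ge\sqrt n$, we prove that the minimax excess risk, in the worst case over the dimension, has the exact order

$$\frac{(\ln n)^{\kappa}}{n},\qquad \kappa=\max\{\lceil 2M^2/\lambda_1\rceil-2,\,0\}.$$

Thus the exponent is an integer that jumps as $\lambda_1$ decreases. If $\lambda_1<2M^2$ and $k$ lies between a constant and $\sqrt n$, the order is $1/(k\sqrt n)$ up to a factor $(\ln k)^\kappa$, so additional anchors make learning faster. The logarithmic lower bound comes from a sphere embedded by spherical harmonics. Any global minimizer of the empirical loss attains the upper bounds, whose proof uses Morse theory and Weierstrass division.

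## 1 INTRODUCTION

Summarizing encoded data by a set of anchors is a basic step in clustering and feature learning. The local and unbalanced optimal transport (LUOP) model (Anonymous) learns anchors with two Kullback-Leibler (KL) penalties. The first has weight $\lambda_1$ and acts on the assignment of each sample. The second has weight $\lambda_2$ and acts on the masses of the samples. Theorem 2 of the LUOP paper treats equal masses and bounds the deviation between the empirical and expected losses. Its anchor term has order $dk/\sqrt n$, and its authors compare this speed with that of k-means.

The deviation itself cannot decay faster than $n^{-1/2}$, because of the central limit theorem. However, the quality of learned anchors is measured by their excess risk, which is their expected loss minus that of the best $k$ anchors. For k-means, the worst-case excess risk still has order $n^{-1/2}$, and in high dimension it grows with $k$. We show that the LUOP model behaves differently.

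Our results concern a fixed encoder, bounded features, the squared Euclidean cost and uniform references. Constants may depend on the radius $M$ and the two penalties, but never on $n$, $k$ or $d$. Our contributions are the following.

- For $\lambda_1<\lambda_2$ and $k\ge\sqrt n$, we construct distributions in polylogarithmic dimension on which every method has excess risk at least of order $(\ln n)^\kappa/n$. We also prove a lower bound of order $1/(k\sqrt n)$ for large $k$ when $\lambda_1<\min\{\lambda_2,2M^2\}$.

- For $\lambda_1<\lambda_2$, we prove a dimension-free upper bound for empirical minimizers. It matches the first lower bound up to constants and the second, for $k\le\sqrt n$, up to $(\ln k)^\kappa$. The rate $(\ln n)^\kappa/n$ also holds for the excess log-loss of the Gaussian nonparametric maximum likelihood estimator (NPMLE) on arbitrary bounded data.

- We show that the order of the penalties matters. If $\lambda_2\le\lambda_1$ and $\lambda_2<2M^2$, the minimax rate is $n^{-1/2}$ for every $k$.

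## 2 RELATED WORK

Lower bounds of order $n^{-1/2}$ for k-means go back to Bartlett et al. (1998). Appert & Catoni (2021) gave dimension-free upper bounds, and a recent preprint (arXiv:2612.45100) identifies the high-dimensional rate $\sqrt{k\ln k/n}$. These results concern hard assignments. The principle that ties in a nonconvex class force slow rates appears in Lee et al. (1998), and we use it in our second lower bound.

With equal masses, the anchor loss is the negative log-likelihood of a Gaussian mixture and also the rate functional of rate-distortion theory. For mixtures of densities bounded away from zero, Rakhlin et al. (2005) obtained the order $1/k+1/\sqrt n$. Yang et al. (2023) estimated the optimal value for sub-Gaussian sources at the rate $1/\sqrt k+1/\sqrt n$, with constants depending on $d$. When the data come from a Gaussian mixture with a sub-Gaussian mixing law, the squared Hellinger risk of the NPMLE is $O((\ln n)^{d+1}/n)$ (Saha & Guntuboyina, 2020), and its sharp order is $(\ln n)^d/n$ (Wang & Li, 2026). Dimension-free fast rates are known for entropic transport between two given distributions (Rigollet & Stromme, 2022). To our knowledge, neither a dimension-free nearly parametric rate nor a matching lower bound was known when the second distribution is learned.

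Several of our tools have precedents. The optimality condition for mixtures is classical (Lindsay, 1983). Rose (1994) related phase transitions of anchors to conditional covariance matrices. Polyanskiy & Sellke (2025) showed that an optimal mixing distribution can be spread over a round sphere, and our main example is a deformation of this one. Complex analysis and Taylor truncation have been used to count the atoms of the NPMLE and its variants in fixed dimension (Han et al., 2026; Jiang, 2026). Morse theory has been used to count the modes of finite mixtures (Améndola et al., 2017; Nguyen, 2026). Our passage from an index bound to vanishing homology follows the idea of Andreotti & Frankel (1959).

## 3 EXCESS RISK OF THE ANCHOR MODEL

### 3.1 PRELIMINARIES

Let $B$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$. Let $K(x,z)=e^{-\|x-z\|^2/2}$, let $\mathcal H$ be its reproducing kernel Hilbert space, and put $\Phi(z)=K(\cdot,z)$. The map $\Phi$ is 1-Lipschitz, $\|\Phi(z)\|_{\mathcal H}=1$, and $\|f\|_\infty\le\|f\|_{\mathcal H}$. For a probability measure $\pi$ on $B$, the function $K\pi=\int\Phi\,d\pi$ takes values in $[e^{-2R^2},1]$ on $B$.

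For a probability measure $\nu$ on $B$, define

$$W_\nu(z)=\tfrac12\|z\|^2-\ln\int e^{\langle x,z\rangle}d\nu(x)-c_\nu,$$

where $c_\nu$ is chosen so that $\min W_\nu=0$. Let $\mu_z$ and $\Sigma_z$ be the mean and covariance of the probability measure proportional to $e^{\langle x,z\rangle}d\nu(x)$. Then

$$\nabla W_\nu=z-\mu_z,\qquad \nabla^2W_\nu=I-\Sigma_z,\qquad \operatorname{tr}\Sigma_z+\|\mu_z\|^2\le R^2. \tag{1}$$

In particular, all critical points of $W_\nu$ lie in $B$.

### 3.2 PROBLEM FORMULATION

We study model (10) of the LUOP paper under four assumptions. *A0: the encoder is fixed and the reconstruction term is omitted. A1: the encoded samples $x_1,\dots,x_n\in\mathbb R^d$ are independent with common law $P$, and $\|x_i\|\le M$. A2: the cost is the squared Euclidean distance, $q_i=1/n$ and $q_{j|i}=1/k$. A3: $0<\lambda_1<\lambda_2\le\infty$.* The empirical loss of the anchors $z_1,\dots,z_k$ is

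$$\min_{p_i,\,p_{j|i}}\ \sum_{i}p_i\Big(\sum_jp_{j|i}\|x_i-z_j\|^2+\lambda_1\mathrm{KL}(p_{\cdot|i}\|q_{\cdot|i})\Big)+\lambda_2\mathrm{KL}(p\|q). \tag{2}$$

The value $\lambda_2=\infty$ means $p_i=1/n$, which is the case analyzed in the LUOP paper.

Multiply all points by $\sqrt{2/\lambda_1}$ and set

$$R^2=2M^2/\lambda_1,\qquad \alpha=\lambda_1/\lambda_2,\qquad \kappa=\max\{\lceil R^2\rceil-2,0\},\qquad r=\kappa+1.$$

Then $R^2\le r+1$, and $r<R^2$ whenever $\kappa\ge1$. Projecting an anchor onto $B$ does not increase its distance to any sample, so we keep the anchors in $B$. Let $\mathcal P_k$ be the set of measures $\frac1k\sum_j\delta_{z_j}$, with repetitions allowed. We also allow $k=\infty$, where $\mathcal P_\infty$ contains all probability measures on $B$ and $1/k=0$.

Both minimizations in (2) have closed forms. Substituting them gives $L_{P_n}(\pi)$, where $P_n$ is the empirical measure and

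$$L_P(\pi)=-\lambda_2\ln\int(K\pi)^\alpha dP\quad(\alpha>0),\qquad L_P(\pi)=-\lambda_1\int\ln K\pi\,dP\quad(\alpha=0).$$

The minimax excess risk is

$$\mathfrak M_d(n,k)=\inf_{\hat\pi}\sup_P\ E\Big[L_P(\hat\pi)-\min_{\mathcal P_k}L_P\Big],$$

where $\hat\pi$ ranges over all estimators with values in $\mathcal P_k$.

Let $\phi(t)=(1-t^\alpha)/\alpha$, with $\phi(t)=-\ln t$ for $\alpha=0$, and let $J_P(\pi)=\int\phi(K\pi)dP$. The loss $L_P$ is an increasing function of $J_P$ with derivative in $[\lambda_1,\lambda_1e^{2\alpha R^2}]$. Hence both have the same minimizers and comparable excess risks, and all proofs use $J_P$.

### 3.3 OPTIMIZATION

We first relax $\mathcal P_k$ to the convex set $\mathcal P_\infty$, on which $J_P$ attains its minimum by weak compactness. Write $\mathcal E(\pi)=J_P(\pi)-\min_{\mathcal P_\infty}J_P$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$.

**Lemma 1.** *Let $\alpha<1$, $\pi^*\in\mathcal P_\infty$ and $D(z)=\int(K\pi^*(x))^{\alpha-1}K(x,z)dP(x)$. Then $\pi^*$ minimizes $J_P$ if and only if it is carried by the maximizers of $D$. In this case $D=(\max D)e^{-W_\nu}$ for a probability measure $\nu$ on $B$, and*

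$$\mathcal E(\pi)\asymp\int W_\nu\,d\pi+\|K\pi-K\pi^*\|_P^2\qquad(\pi\in\mathcal P_\infty). \tag{3}$$

*Proof.* We have $\phi'(t)=-t^{\alpha-1}$, and $\phi''\asymp1$ on $[e^{-2R^2},1]$. By Taylor's formula, $J_P(\pi)-J_P(\pi^*)$ equals $\int D\,d(\pi^*-\pi)$ plus a term comparable to $\|K\pi-K\pi^*\|_P^2$. This proves sufficiency. Necessity follows by moving a small mass to a maximizer of $D$. Take $d\nu\propto(K\pi^*)^{\alpha-1}e^{-\|x\|^2/2}dP$. Since $\max D\asymp1$ and $W_\nu\le C$ on $B$, we have $\max D-D\asymp W_\nu$ there. ∎

The first term in (3) penalizes anchors at which $W_\nu$ is large. The next result shows that, up to this penalty, the features of all anchors lie near a subspace of small dimension.

**Proposition 1.** *There is a constant $C$ depending only on $R$ with the following property. For every $d$, every probability measure $\nu$ on $B$ and every integer $m\ge1$, there is a subspace $V_m\subset\mathcal H$ such that*

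$$\dim V_m\le Cm^\kappa,\qquad \operatorname{dist}(\Phi(z),V_m)\le C\big(\sqrt{W_\nu(z)}+2^{-m}\big)\quad(z\in B).$$

*Moreover, the set of minimizers of $W_\nu$ has dimension at most $\kappa$.*

The proof is in Appendix A.2. By (1), the Hessian of $W_\nu$ has at most $\kappa+1$ negative eigenvalues, and Morse theory then leaves at most $\kappa$ dimensions for the set of minimizers. Proposition 1 also controls the cost of returning from $\mathcal P_\infty$ to $\mathcal P_k$, as shown in Appendix A.3.

**Proposition 2.** *If $\alpha<1$, then $\min_{\mathcal P_k}\mathcal E\le C/k^2$ for all $d$, $k$ and $P$.*

### 3.4 THEORETICAL ANALYSIS OF THE MODEL

**Theorem 1.** *Under A0–A3, there are positive constants $c,C,k_0$, depending only on $M,\lambda_1,\lambda_2$, such that:*

*(a) $\mathfrak M_d(n,k)\ge c/n$ for all $n,k,d$;*

*(b) $\mathfrak M_d(n,k)\ge c(\ln n)^\kappa/n$ if $n\ge2$, $k\ge\sqrt n$ and $d\ge C(\ln n)^\kappa$;*

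*(c) $\mathfrak M_d(n,k)\ge c/(k\sqrt n)$ for all $n,d$, if $\lambda_1<2M^2$ and $k\ge k_0$.*

**Theorem 2.** *Under A0–A3, let $\hat\pi$ be a measurable global minimizer of $L_{P_n}$ over $\mathcal P_k$, and let $\ell=1+\ln\min\{k,n\}$. For all $n,k,d$ and $P$,*

$$E\Big[L_P(\hat\pi)-\min_{\mathcal P_k}L_P\Big]\le C\Big(\frac{\ell^{\kappa/2}}{k\sqrt n}+\frac{\ell^\kappa}{n}\Big),$$

*where $C$ depends only on $M,\lambda_1,\lambda_2$.*

The proofs are in Appendices A.4 and A.5. Together they give, for $n\ge2$,

$$\sup_d\mathfrak M_d(n,k)\asymp\frac{(\ln n)^\kappa}{n}\qquad(\sqrt n\le k\le\infty).$$

Table 1 lists these rates, including the values of $\lambda_1$ at which the exponent jumps. The case $\alpha=0$, $k=\infty$ is the Gaussian NPMLE. By Proposition 2, the expected excess risk of $\hat\pi$ over the best of all mixtures is $O(k^{-2}+(\ln n)^\kappa/n)$.

Table 1: Minimax excess risk under A0–A3 for $k\ge\sqrt n$, in the worst case over $d$

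| range of $\lambda_1$ | exact order |
|---|---|
| $\lambda_1\ge M^2$ | $1/n$ |
| $2M^2/3\le\lambda_1<M^2$ | $(\ln n)/n$ |
| $2M^2/(j+2)\le\lambda_1<2M^2/(j+1)$, $j\ge2$ | $(\ln n)^j/n$ |

### 3.5 EXTENSIONS TO A WEAK MARGINAL PENALTY

If A3 fails, $\phi$ is concave and it is optimal to put all anchors at one point. The gain from additional anchors then disappears. The next result is proved in Appendix A.6.

**Theorem 3.** *Assume A0–A2, $0<\lambda_2\le\lambda_1$ and $\lambda_2<2M^2$. Then $\mathfrak M_d(n,k)\asymp n^{-1/2}$, uniformly in $k$ and $d$.*

## 4 EXAMPLES ATTAINING THE LOWER BOUNDS

### 4.1 DATA ON TWO POINTS

Parts (a) and (c) of Theorem 1 use the laws $P^p=p\delta_R+(1-p)\delta_{-R}$ on the line. For $R>1$ and suitable $p$, the optimal anchors form two groups. As $p$ varies, an anchor must pass from one group to the other. At that moment two optimal solutions are at least $c/k$ apart, while $n$ samples locate $p$ only to within order $n^{-1/2}$.

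### 4.2 DATA ON A DEFORMED SPHERE

Let $\kappa\ge1$, so that $2\le r<R^2$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^r$. Let $Y_{jl}$, $1\le l\le N_j$, be an orthonormal basis of real spherical harmonics of degree $j$, with $Y_{1l}(\theta)=\sqrt r\,\theta_l$. Put $\eta=\min\{(R^2-r)/2,1/2\}$ and define

$$x(\theta)=\big(\sqrt{\gamma_j}\,Y_{jl}(\theta)\big)_{1\le j\le m,\ l\le N_j},\qquad \gamma_1=1+\frac\eta r,\qquad \gamma_j=\frac{\eta}{j^2N_j}\quad(j\ge2). \tag{4}$$

The dimension is $d_m=\sum_{j=1}^mN_j\asymp m^\kappa$. The squared norm $\|x(\theta)\|^2=\sum_j\gamma_jN_j$ is constant and at most $R^2$.

The optimal anchors for these data fill a second deformed sphere. For round spheres, the kernel between data and anchors has factorially small eigenvalues, and our argument could use only about $\ln n/\ln\ln n$ degrees. The higher harmonics in (4) reinforce one another and keep the eigenvalues above a geometric sequence. This allows $m\asymp\ln n$ and gives the exact rate.

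## 5 CONCLUSIONS AND FURTHER WORK

Under A0–A3, we have determined the dimension-free minimax excess risk for $k\ge\sqrt n$ at every value of $\lambda_1$. For $k_0\le k\le\sqrt n$ and $\lambda_1<2M^2$, our bounds differ by at most a factor of order $(\ln k)^\kappa$. The constants come from a compactness argument and are not explicit, so the results say nothing about the limit $\lambda_1\to0$. The upper bounds concern global minimizers and a fixed encoder. Learned encoders, nonuniform references and the output of alternating optimization remain to be studied.

# A APPENDIX

## A.1 NOTATIONS AND CITED RESULTS

The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. The complexification of $\mathcal H$ is $\mathcal H_{\mathbb C}$. Homology has coefficients in $\mathbb Z_2$. We use the following facts.

**F1** (Borel & Haefliger, 1961; Łojasiewicz, 1964). A nonempty compact real analytic set $Z\subset\mathbb R^N$ of dimension $e$ has $H_e(Z)\ne0$. It is triangulable, and hence is a retract of an open neighborhood.

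**F2** (Milnor, 1963, §3). Let $A\subset A'$ be compact sublevel sets of a Morse function at regular values. If all critical points have index at most $r$, then $H_j(A',A)=0$ for $j>r$.

**F3** (Talagrand's inequality; Bousquet, 2002). For a separable class of functions bounded by $b$ with variances at most $v$, the variable $\Delta=\sup_f|(P_n-P)f|$ satisfies $(E\Delta^4)^{1/4}\le C(E\Delta+\sqrt{v/n}+b/n)$.

**F4** (Assouad's lemma; Tsybakov, 2009). Let laws be indexed by $\{\pm1\}^d$, with total variation at most $1/2$ between neighbors. Every estimator of the index has expected Hamming error at least $d/4$ under one of these laws.

**F5** (classical facts on spherical harmonics). We have $\sum_lY_{jl}(\theta)Y_{jl}(\omega)=\Gamma_j(\langle\theta,\omega\rangle)$ for a polynomial $\Gamma_j$ of degree $j$. On $[-1,1]$, $|\Gamma_j|\le\Gamma_j(1)=N_j\le(j+1)^{r-1}$. Every product $\Gamma_i\Gamma_j$ is a nonnegative combination of $\Gamma_0,\dots,\Gamma_{i+j}$.

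## A.2 THE PROOF OF PROPOSITION 1

Let $\Omega$ be a complex domain and let $O$ be a set of its real points. We say that a function $g\ge0$ *controls $O$ with constant $C$* if the following holds. For every holomorphic $G:\Omega\to\mathcal H_{\mathbb C}$ with $\|G\|\le1$ and every $m\ge1$, some complex subspace $V$ satisfies

$$\dim V\le Cm^{r-1},\qquad \operatorname{dist}(G(s),V)\le C\big(\sqrt{g(s)}+2^{-m}\big)\quad(s\in O).$$

Control passes to finite unions of sets by adding the subspaces.

**Lemma 2.** *Let $g_0$ be holomorphic on $\Omega\subset\mathbb C^e$, with a nonzero germ at a real point $s_0$. Suppose that (i) $e=r$, or (ii) $e=r+1$ and the germ has no repeated factor. Then there are $\varepsilon>0$, $C$ and a real neighborhood $O$ of $s_0$ with the following property. Every holomorphic $g$ that is nonnegative at real points and satisfies $\sup_\Omega|g-g_0|\le\varepsilon$ controls $O$ with constant $C$.*

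*Proof.* Let $s_0=0$. If $g_0(0)\ne0$, take $V=\{0\}$. Otherwise rotate $\mathbb R^e$ so that $s=(y,\zeta)$ and $g_0(0,\cdot)$ has a zero of finite order $b$ at $\zeta=0$.

Choose $\rho$, and then $\rho'$ and $\varepsilon$, so small that the following holds for $|y|_\infty\le\rho'$. The function $g(y,\cdot)$ has exactly $b$ zeros in $|\zeta|<\rho/2$, and its modulus is at least $c$ on $\rho/2\le|\zeta|\le\rho$. Let $p(y,\cdot)$ be the monic polynomial with these zeros. The power sums of the zeros are contour integrals, so the coefficients of $p$ are holomorphic in $y$ and continuous in $g$. The quotient $p/g$ is holomorphic and is bounded by the maximum principle. Also $|p|\ge(\rho/2)^b$ on $|\zeta|=\rho$.

Insert the identity

$$\frac1{\xi-\zeta}=\frac{p(y,\zeta)}{p(y,\xi)(\xi-\zeta)}+\frac{p(y,\xi)-p(y,\zeta)}{p(y,\xi)(\xi-\zeta)}$$

into Cauchy's formula on $|\xi|=\rho$. This gives the Weierstrass division

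$$G(y,\zeta)=\sum_{j<b}A_j(y)\zeta^j+O(|g(y,\zeta)|)\qquad(|\zeta|\le\rho/2), \tag{5}$$

where the $A_j$ are holomorphic and bounded. All bounds are uniform in $g$ and $G$, and we have not yet used the sign of $g$.

In case (i), $y$ has $r-1$ coordinates. Keep the Taylor terms of $A_j$ in which every exponent is smaller than $m$. The error is at most $C2^{-m}$ for $|y|_\infty\le\rho'/2$. The retained coefficients span a space of dimension at most $bm^{r-1}$. Since $g\le C\sqrt g$, this space has the required property.

In case (ii), let $\Theta_g(y)$ be the resultant of $p$ and $\partial_\zeta p$. It depends continuously on $g$, and $\Theta_{g_0}\not\equiv0$ because there is no repeated factor. A resultant is a combination of its two polynomials with bounded coefficients. Hence, at real points near $0$,

$$|\Theta_g(y)|\le C(|p|+|\partial_\zeta p|)\le C(g+|\partial_\zeta g|)\le C\sqrt{g(y,\zeta)}.$$

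The last step holds because $g$ is nonnegative with bounded derivatives on a larger neighborhood. After decreasing $\varepsilon$, apply (5) to each $A_j$ with $\Theta_g$ in place of $g$. The error is $O(\sqrt g)$, and the new coefficients depend on $r-1$ variables. We finish as in case (i). ∎

We now prove the proposition. Write $W=W_\nu$.

**Step 1: reduction to a fixed dimension.** Fix $N>r+1$ with $R^2e^{12R^2}/N\le1/2$. We may assume $d>N$ by adding zero coordinates and projecting the final subspace back. Let $B_a$ denote the closed ball of radius $a$ in $\mathbb R^N$.

Diagonalize $\int xx^Td\nu$ with decreasing eigenvalues, and write $z=(u,v)$ with $u\in\mathbb R^N$. The eigenvalues in the $v$ block are at most $R^2/N$. For $\|z\|\le6R$, the tilted measure has density at most $e^{12R^2}$ with respect to $\nu$, so $\partial_v^2W\succeq I/2$. By (1), critical points of $W(u,\cdot)$ have norm at most $R$. Thus $W(u,\cdot)$ has a unique minimizer $v(u)$ for $u\in B_{5R}$. Put

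$$w(u)=W(u,v(u)),\qquad F(u)=\Phi(u,v(u)).$$

For $z=(u,v)\in B$, strong convexity gives $W(z)\ge w(u)+\|v-v(u)\|^2/4$. Therefore

$$w(u)\le W(z),\qquad \|\Phi(z)-F(u)\|\le2\sqrt{W(z)}. \tag{6}$$

If $\|\operatorname{Re}z\|<7R$ and $\|\operatorname{Im}z\|<1/R$, then $\operatorname{Re}\int e^{\langle x,z\rangle}d\nu\ge e^{-7R^2}\cos1$. So $W$ is holomorphic and bounded on this set. The same holds for $\Phi$, whose extension has norm $e^{\|\operatorname{Im}z\|^2}$. On a slightly smaller set, Cauchy's estimates bound the first three derivatives of $W$ in operator norm, independently of $d$.

The contraction proof of the implicit function theorem now extends $v(\cdot)$ to a complex ball about each point of $B_{4R}$, with radius depending only on $R$. These extensions agree on overlaps by the identity theorem. Hence $w$ and $F$ are holomorphic and bounded by $C(R)$ on a fixed neighborhood $\Omega\subset\mathbb C^N$ of $B_{4R}$.

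The Hessian of $w$ is a Schur complement:

$$\nabla^2w[a,a]=\min_b\nabla^2W[(a,b),(a,b)], \tag{7}$$

where the minimizing $b$ is linear in $a$. If $\nabla^2w$ had $r+1$ negative eigenvalues, then $\Sigma_z$ would have $r+1$ eigenvalues larger than one. This contradicts (1), since $R^2\le r+1$.

Let $\mathcal W$ be the closure of all these functions $w$, over all $d$ and $\nu$, under locally uniform convergence on $\Omega$. It is compact by Montel's theorem. On $B_{4R}$, every $w\in\mathcal W$ satisfies

$$w\ge0,\qquad\|\nabla w(u)-u\|\le R,\qquad\nabla^2w\text{ has at most }r\text{ negative eigenvalues}. \tag{8}$$

**Step 2: the zero set has dimension less than $r$.** Let $Z$ be the zero set of $w\in\mathcal W$ in $B_{4R}$. The radial derivative of $w$ is positive outside $B_R$, so $Z\subset B_R$ is a compact analytic set. Suppose that $e=\dim Z\ge r$.

By (8), $w\le w(0)+3R^2/2$ on $B_R$ and $w\ge w(0)+4R^2$ on $\partial B_{4R}$. By Sard's theorem, adding a generic small linear function to $w$ gives a Morse function. Its Hessian is unchanged, so its critical points have index at most $r$. For a small enough perturbation, it has regular sublevel sets $A\subset A'$ with these properties:

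- $A$ contains $Z$ and lies in a neighborhood that retracts onto $Z$.
- $A'$ contains $B_R$ and is compact in the interior of $B_{4R}$.

The retraction makes $H_e(Z)\to H_e(A)$ injective. By F2, $H_{e+1}(A',A)=0$, so $H_e(A)\to H_e(A')$ is injective too. But their composition factors through $H_e(B_R)=0$. This contradicts F1, and hence $\dim Z\le r-1=\kappa$. When $w$ comes from $\nu$, the minimizers of $W_\nu$ form the graph of $v(\cdot)$ over $Z$. This proves the last assertion of the proposition.

**Step 3: localization.** It remains to prove the following claim. For each $(w_0,u_0)\in\mathcal W\times B_R$, all $w\in\mathcal W$ near $w_0$ control one neighborhood of $u_0$ with one constant.

Indeed, compactness then shows that all $w\in\mathcal W$ control $B_R$ with one constant. Apply this to a fixed multiple of $F$, replace $V$ by the span of its real and imaginary parts, and use (6).

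The claim is trivial if $w_0(u_0)>0$. Otherwise the gradient at $u_0$ vanishes and the Hessian is positive semidefinite. Let $e$ be the larger of $r$ and the dimension of its kernel. Choose orthonormal coordinates $(s,t)\in\mathbb R^e\times\mathbb R^{N-e}$ centered at $u_0$ with $\partial_t^2w_0(u_0)\succ0$.

For $w$ near $w_0$, the equation $\partial_tw=0$ has a holomorphic solution $t_w(s)$ on a fixed small complex ball. It is real for real $s$ and depends continuously on $w$. Put $g_w(s)=w(s,t_w(s))$ and $g_0=g_{w_0}$. At nearby real points,

$$w(s,t)\ge g_w(s)+c\|t-t_w(s)\|^2,\qquad g_w(s)\ge0.$$

Replacing $G(s,t)$ by $G(s,t_w(s))$ therefore costs $O(\sqrt w)$. So it suffices to show that the functions $g_w$ uniformly control a neighborhood of $0$.

If $e=r$, Step 2 gives $g_0\not\equiv0$, and Lemma 2(i) proves the claim.

**Step 4: the structure of the case $e>r$.** Take measures $\nu_i$ whose reduced functions converge to $w_0$, and let $z_i=(u_0,v_i(u_0))$. By (7), $\Sigma_{z_i}$ has $e$ eigenvalues that are at least $1-o(1)$. By (1), this forces $e=R^2=r+1$ and $\mu_{z_i}\to0$. In particular, Steps 4 and 5 are needed only when $R^2$ is an integer.

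Since $\nabla w_0(u_0)=0$, we also get $z_i\to0$ and $u_0=0$. Hence the mean of $\nu_i$ tends to zero, its first $e$ second-moment eigenvalues tend to one, and the sum of the others tends to zero. Along a subsequence, the first $e$ coordinates converge in law to a measure $\nu_0$ on the sphere of radius $R$ in $\mathbb R^e$, with mean zero and identity covariance. It follows that $w_0(s,t)=W_{\nu_0}(s)+\|t\|^2/2$. In these coordinates, $g_0=W_{\nu_0}$.

The function $g_0$ is nonnegative and its Taylor terms of order at most two vanish. So $g_0=Q+O(\|s\|^5)$ for a quartic form $Q$. Because $\nu_0$ lies on the sphere, (1) gives $\operatorname{tr}\nabla^2g_0=\|\mu_s\|^2=\|s-\nabla g_0\|^2$. Thus

$$\operatorname{tr}\nabla^2Q=\|s\|^2, \tag{9}$$

and $Q\ne0$. If the germ $g_0$ has no repeated factor, Lemma 2(ii) proves the claim.

Otherwise it has a repeated real factor $f$ with $f(0)=0$, obtained if necessary by multiplying a factor by its conjugate. This factor cannot change sign near $0$, since its zero set would then have dimension $e-1=r$, contrary to Step 2. Hence $f$ has order two and a semidefinite quadratic part. After a rotation, $Q=(\sum_jb_js_j^2)^2$ with $b_j\ge0$. Equation (9) reads $8b_j^2+4b_j\sum_lb_l=1$ for every $j$, so the $b_j$ are equal. We are left with $Q=\beta\|s\|^4$, where $\beta>0$.

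**Step 5: rescaling in the remaining case.** Fix a small closed real ball $O$ about $0$. It suffices to show that every sequence $g_i=g_{w_i}$, with $w_i\to w_0$ in $\mathcal W$, has a subsequence that controls $O$ with a bounded constant.

Let $s_i$ minimize $g_i$ on $O$, so that $s_i\to0$. Let $Q_{2,i}$ and $Q_{3,i}$ be the quadratic and cubic Taylor terms at $s_i$. Put $\rho_i=\max\{\|Q_{2,i}\|^{1/2},\|Q_{3,i}\|\}$, which tends to zero. The quartic terms converge to $\beta\|s\|^4$, and the fifth derivatives are uniformly bounded. So, for a constant $\Lambda$ and all large $i$,

$$g_i(s_i+s)\ge c\|s\|^4\qquad\text{if }s_i+s\in O\text{ and }\|s\|\ge\Lambda\rho_i.$$

In this region, $G$ differs from its affine Taylor polynomial at $s_i$ by $O(\|s\|^2)=O(\sqrt{g_i})$. That polynomial uses only $e+1$ vectors. This settles the indices with $\rho_i=0$.

For the other indices, set $\tilde g_i(s)=\rho_i^{-4}(g_i(s_i+\rho_is)-g_i(s_i))$. On any bounded real set, these functions are eventually nonnegative. Along a subsequence they converge locally uniformly on $\mathbb C^e$ to a polynomial

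$$T=Q_2+Q_3+\beta\|s\|^4,\qquad(Q_2,Q_3)\ne(0,0).$$

By (8) and the argument used for (7), the Hessian of $T$ has at most $r=e-1$ negative eigenvalues at every real point.

We claim that $T$ has no repeated factor. The form $\sum_js_j^2$ is irreducible over $\mathbb C$ for $e\ge3$, and is a product of two conjugate factors for $e=2$. Since $T$ is real and $T(0)=0$, a repeated factor would force

$$T=\beta(\|s-a\|^2-\|a\|^2)^2\qquad\text{for some }a\in\mathbb R^e.$$

If $a=0$, then $Q_2=Q_3=0$. If $a\ne0$, the Hessian at $a$ is negative definite. Both are excluded. So $T$ has no repeated factor, and neither do its germs.

By Lemma 2(ii) and a finite cover, the $\tilde g_i$ uniformly control $\{\|s\|\le\Lambda\}$ for large $i$. Apply this to

$$\rho_i^{-2}\big(G(s_i+\rho_is)-G(s_i)-\rho_iG'(s_i)s\big),$$

which is uniformly bounded on each bounded complex set. Multiplying by $\rho_i^2$ gives the required bound for $G(s_i+s)$ on $\|s\|\le\Lambda\rho_i$. This proves the claim of Step 3 and the proposition. ∎

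## A.3 THE PROOF OF PROPOSITION 2

We use iterative rounding in the manner of Beck & Fiala (1981). Let $k<\infty$, and take $\pi^*$ and $\nu$ from Lemma 1. Choose finitely many zeros $z_j$ of $W_\nu$ and weights $a_j\ge0$ such that

$$\sum_ja_j=k,\qquad\Big\|\sum_ja_j\Phi(z_j)-kK\pi^*\Big\|_{\mathcal H}\le1.$$

Take $V_m$ from Proposition 1 and put $V_0=\{0\}$. Then $\operatorname{dist}(\Phi(z_j),V_m)\le C2^{-m}$.

We perform stages $m=m_0,m_0-1,\dots,0$. Suppose that more than $\dim V_m+1$ weights are not integers at stage $m$. Then these weights can be moved in a direction that preserves both their sum and the projection of $\sum_ja_j\Phi(z_j)$ onto $V_m$. Move until one of them becomes an integer, and repeat as long as the condition holds. Each weight stays between the same two consecutive integers.

For large $m_0$, the first stage changes $\sum_ja_j\Phi(z_j)$ by at most one. At a later stage $m$, at most $\dim V_{m+1}+1$ weights move, so the change is at most $C(m+1)^\kappa2^{-m}$. These changes have a bounded sum.

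At the end, at most one weight is not an integer. Since the total is $k$, all weights are integers. They define $\pi\in\mathcal P_k$ with $\int W_\nu d\pi=0$ and $\|K\pi-K\pi^*\|_{\mathcal H}\le C/k$. Now apply (3). ∎

## A.4 THE PROOF OF THEOREM 1

A lower bound in one dimension holds in all higher dimensions, because anchors can be projected onto the span of the support. Let $\Psi(p)=\min_{\mathcal P_k}J_{P^p}$ for the laws of Section 4.1.

**Lemma 3.** *Let $\alpha\ge0$ and $p\in[b,1-b]$ with $b>0$. If $0<\delta\le c_b/\sqrt n$, then*

$$\mathfrak M_1(n,k)\ge c\,\big(2\Psi(p)-\Psi(p-\delta)-\Psi(p+\delta)\big).$$

*If two minimizers at $p$ have slopes $\partial_pJ_{P^p}$ equal to $S$ and $S'$, the bracket is at least $\delta|S-S'|$.*

*Proof.* The loss $J_{P^p}(\pi)$ is affine in $p$. So for every $\pi\in\mathcal P_k$, the excess risks at $p-\delta$ and $p+\delta$ add up to at least the bracket. For small $c_b$, the two laws of the sample have total variation at most $1/2$. Integrating against their minimum proves the first statement. For the second, bound $\Psi(p\pm\delta)$ by the losses of the two minimizers. ∎

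**Lemma 4.** *Let $\kappa\ge1$, let $x(\theta)$ be given by (4), and let $D_*=\max_z\int K(x(\theta),z)d\sigma(\theta)$. There is a continuous family of maximizers $z(\omega)$, indexed by the unit sphere of $\mathbb R^r$, such that*

$$K(x(\theta),z(\omega))=D_*\sum_{j\ge0}s_j\Gamma_j(\langle\theta,\omega\rangle),\qquad s_0=1,\qquad s_j\ge e^{-Cj}\quad(1\le j\le m).$$

*The constant $C$ does not depend on $m$.*

*Proof.* Let $\nu$ be the law of $x(\theta)$ under $\sigma$, and let $W=W_\nu$. Since $\|x(\theta)\|$ is constant, the maximizers in question are the minimizers of $W$. Write $z=(u,v)$, where $u$ is the block of degree one. The remaining part of $x(\theta)$ has squared norm at most $1/2$. So for fixed $u$, the map sending $v$ to the $v$ block of $\mu_{(u,v)}$ is a contraction. Its fixed point is the unique minimizer of $W(u,\cdot)$.

Let $(u,v)$ be a global minimizer, and write $u=(b_1Y_{1l}(\omega))_l$ with $b_1\ge0$. Consider any point $z=(b_jY_{jl}(\omega))_{j,l}$ with all $b_j\ge0$. Then $\langle x(\theta),z\rangle=\psi(\langle\theta,\omega\rangle)$, where $\psi=\sum_j\sqrt{\gamma_j}\,b_j\Gamma_j$. By F5 and the exponential series,

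$$\frac{e^\psi}{\int e^\psi d\sigma}=\sum_{j\ge0}s_j\Gamma_j,\qquad s_j\ge0,\qquad s_0=1. \tag{10}$$

Orthogonality gives $\mu_z=(\sqrt{\gamma_j}\,s_jY_{jl}(\omega))_{j,l}$. Thus the contraction preserves the closed set of points of this form, and the global minimizer belongs to it. Call this minimizer $z(\omega)$. The value $W(z(\omega))$ does not depend on $\omega$, so varying $\omega$ gives a family of minimizers. The expansion of $K$ follows from (10). The equation $z=\mu_z$ gives

$$\psi=\sum_{j=1}^m\gamma_js_j\Gamma_j. \tag{11}$$

We first bound $s_1$. The function $W(\cdot,0)-W(0)$ does not depend on $m$, and its Hessian at zero is $(1-\gamma_1)I\prec0$. Hence $\min W\le W(0)-c$. On the other hand, $W(0,\cdot)$ is minimized at zero, so

$$W(u,v)\ge W(0,v)-R\|u\|\ge W(0)-R\|u\|.$$

Therefore $\sqrt{r\gamma_1}\,s_1=\|u\|\ge c$.

Let $h_j>0$ be the leading coefficient of $\Gamma_j$, and expand in the monic polynomials $\Gamma_j/h_j$. By (11), the coefficients of $\psi$ are $a_j=\gamma_js_jh_j$. By F5, the term $\psi^2/2$ contributes at least $\frac12a_{\lfloor j/2\rfloor}a_{\lceil j/2\rceil}$ to coefficient $j$ of $e^\psi$, and all other contributions are nonnegative. By (10) and $|\psi|\le R^2$, that coefficient is at most $e^{R^2}s_jh_j$. Since $\gamma_j\ge cj^{-(r+1)}$, there is a constant $\beta>0$ with

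$$a_j\ge\beta j^{-(r+1)}a_{\lfloor j/2\rfloor}a_{\lceil j/2\rceil}\qquad(2\le j\le m).$$

Put $\varrho=\beta a_1/5^{r+1}\ge c$. Using $\lfloor j/2\rfloor\lceil j/2\rceil\ge j^2/5$, induction gives

$$a_j\ge\beta^{-1}(5j)^{r+1}\varrho^j.$$

Chebyshev's bound on leading coefficients gives $h_j\le2^jN_j$, and $\gamma_jN_j\le R^2$. Hence $s_j\ge a_j/(2^jR^2)\ge e^{-Cj}$. ∎

**Part (a).** The function $\Psi$ is $C$-Lipschitz, and $\Psi(0)=\Psi(1)=0$. Since $K\pi(R)+K\pi(-R)\le1+e^{-R^2/2}$, we have $\Psi(1/2)\ge c$. So $2\Psi(1/2)-\Psi(b)-\Psi(1-b)\ge c$ for a small constant $b$.

Choose an integer $I\asymp\sqrt n$ such that $\delta=(1/2-b)/I$ is allowed in Lemma 3. The last expression equals the sum of the brackets of Lemma 3 at the points $1/2+i\delta$, $|i|<I$, with weights $I-|i|$. These weights add up to $I^2$. Thus one bracket is at least $c/n$.

**Part (b).** By (a), we may assume that $\kappa\ge1$ and that $n$ is large. Take $m=\lfloor c_1\ln n\rfloor$ and $\varepsilon=c_2/\sqrt n$. For $\tau\in\{\pm1\}^{d_m}$, define

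$$g_\tau=1+\varepsilon\sum_{j,l}\tau_{jl}Y_{jl},\qquad f_\tau=1+\varepsilon\sum_{j,l}\tau_{jl}Y_{jl}/s_j.$$

By F5, $\sum_{j,l}|Y_{jl}|\le d_m$. By Lemma 4, both functions are therefore within $\varepsilon d_me^{Cm}\le1/2$ of one, provided that $c_1$ is small.

Let $\pi_\tau$ be the law of $z(\omega)$ under $f_\tau d\sigma$. Lemma 4 gives $K\pi_\tau(x(\theta))=D_*g_\tau(\theta)$. Let $P_\tau$ be the law of $x(\theta)$ when $\theta$ has density proportional to $g_\tau^{1-\alpha}$. For the pair $(P_\tau,\pi_\tau)$, the function $D$ of Lemma 1 is proportional to $\int K(x(\theta),z)d\sigma(\theta)$. Thus $\pi_\tau$ is optimal in $\mathcal P_\infty$.

Given any $\hat\pi$, let $\hat\tau_{jl}$ be the sign of $\int K\hat\pi(x(\theta))Y_{jl}(\theta)d\sigma$. By (3) and Bessel's inequality, under $P_\tau$,

$$\mathcal E(\hat\pi)\ge c\int\big(K\hat\pi(x(\theta))-D_*g_\tau(\theta)\big)^2d\sigma\ge c\,\varepsilon^2\,\#\{(j,l):\hat\tau_{jl}\ne\tau_{jl}\}.$$

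The densities of $\theta$ for neighboring $\tau$ are bounded below and differ by $O(\varepsilon)$ in $L^2(\sigma)$. So the KL divergence between their samples is at most $Cn\varepsilon^2$. For small $c_2$, Pinsker's inequality and F4 give a $\tau$ with

$$E\,\mathcal E(\hat\pi)\ge c\,d_m/n\ge c(\ln n)^\kappa/n.$$

Comparing with $\mathcal P_k$ instead of $\mathcal P_\infty$ subtracts at most $C/k^2\le C/n$, by Proposition 2. This is negligible for large $n$.

**Part (c).** Here $R>1$. The function $K(R,z)+K(-R,z)$ is proportional to $e^{-z^2/2}\cosh Rz$. Its maximizers are $\pm\zeta$, where $\zeta\in(0,R)$ solves $\zeta=R\tanh R\zeta$. They are nondegenerate because $\tanh$ is strictly concave on $(0,\infty)$. Write $\xi_\pm(\pi)=K\pi(\pm R)$.

For $\vartheta\in[1/4,3/4]$, let $\pi_\vartheta=\vartheta\delta_\zeta+(1-\vartheta)\delta_{-\zeta}$. Define $p=p(\vartheta)$ by

$$p\,\xi_+(\pi_\vartheta)^{\alpha-1}=(1-p)\,\xi_-(\pi_\vartheta)^{\alpha-1}.$$

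Then $p(\vartheta)$ is continuous and bounded away from $0$ and $1$. By Lemma 1, $\pi_\vartheta$ is optimal in $\mathcal P_\infty$ for $P^p$.

Let $\pi$ be optimal in $\mathcal P_k$ for $P^p$. By Proposition 2 and (3), each anchor of $\pi$ is within $C/\sqrt k$ of $\zeta$ or $-\zeta$, and $|\xi_\pm(\pi)-\xi_\pm(\pi_\vartheta)|\le C/k$. For large $k$, the number $a$ of positive anchors therefore satisfies $|a/k-\vartheta|\le C/\sqrt k$.

For each $a$, the set of $\vartheta$ admitting an optimal solution with this count is closed. These finitely many sets cover $[1/4,3/4]$, and none is the whole interval when $k$ is large. By connectedness, two of them meet. So for some $p$ there are optimal solutions $\pi,\pi'$ with counts $a\ne a'$.

Fix this $p$. The anchors are interior points, and differentiating the loss shows that each solves

$$z=R\tanh(Rz+h),\qquad e^{2h}=\frac{p\,\xi_+^{\alpha-1}}{(1-p)\,\xi_-^{\alpha-1}},\qquad|h|\le C/k.$$

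By the implicit function theorem, the solutions near $\pm\zeta$ are unique and are Lipschitz functions $\zeta_\pm(h)$. Hence

$$\frac ak=\frac{\xi_+-K(R,\zeta_-(h))}{K(R,\zeta_+(h))-K(R,\zeta_-(h))}$$

is a $C$-Lipschitz function of $(\xi_+,\xi_-)$. Since $a\ne a'$, we get $|\xi_+-\xi_+'|+|\xi_--\xi_-'|\ge c/k$.

The two solutions have equal losses, so $\phi(\xi_+)-\phi(\xi_+')$ and $\phi(\xi_-)-\phi(\xi_-')$ have opposite signs. Their slopes $S=\phi(\xi_+)-\phi(\xi_-)$ and $S'$ therefore differ by at least $c/k$. Lemma 3 completes the proof. ∎

## A.5 THE PROOF OF THEOREM 2

We combine Proposition 1 with the localization method of Bartlett et al. (2005). Let $m=\lceil\log_2(2\min\{k,n\})\rceil$, $a=\sqrt{m^\kappa/n}$ and $t_0=a^2+C_1/k^2$. Choose $C_1\ge1$ so that $\min_{\mathcal P_k}\mathcal E\le t_0$, which is possible by Proposition 2. Note that $4^{-m}\le t_0$. For $t\ge t_0$, define

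$$\Delta(t)=\sup_{\mathcal E(\pi)\le t}\big|(P_n-P)\big(\phi(K\pi)-\phi(K\pi^*)\big)\big|.$$

Suppose that $\mathcal E(\pi)\le t$. Write $K\pi-K\pi^*=f_1+f_2$, where $f_1$ is the orthogonal projection onto $V_m$ in $\mathcal H$. Proposition 1 and (3) give

$$\|f_2\|_{\mathcal H}\le C\Big(\int\sqrt{W_\nu}\,d\pi+2^{-m}\Big)\le C\sqrt t,\qquad\|f_1\|_P\le\|K\pi-K\pi^*\|_P+\|f_2\|_{\mathcal H}\le C\sqrt t.$$

By the Cauchy-Schwarz inequality, the Rademacher complexity of the unit ball of $\mathcal H$ is at most $n^{-1/2}$. That of the $L^2(P)$ unit ball of $V_m$ is at most $\sqrt{\dim V_m/n}$. Symmetrization and contraction thus give $E\Delta(t)\le Ca\sqrt t$. The functions defining $\Delta(t)$ are bounded by $C$ and have variances at most $Ct$. Since $t\ge a^2\ge1/n$, F3 yields

$$E\Delta(t)^4\le Ca^4t^2.$$

Let $X=\mathcal E(\hat\pi)-\min_{\mathcal P_k}\mathcal E$. If $\mathcal E(\hat\pi)\le t$ with $t\ge t_0$, empirical optimality gives $X\le2\Delta(t)$. If $2^jt_0<\mathcal E(\hat\pi)\le2^{j+1}t_0$ with $j\ge1$, then $X\ge2^{j-1}t_0$, and so $X\le X^4/(2^{j-1}t_0)^3$. Consequently,

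$$EX\le2E\Delta(2t_0)+\sum_{j\ge1}\frac{16\,E\Delta(2^{j+1}t_0)^4}{(2^{j-1}t_0)^3}\le Ca\sqrt{t_0}+\frac{Ca^4}{t_0}\le C\Big(a^2+\frac ak\Big).$$

Since $m\asymp\ell$, this is the stated bound. ∎

## A.6 THE PROOF OF THEOREM 3

Here $\alpha\ge1$ and $\alpha R^2>1$. Jensen's inequality gives $(K\pi)^\alpha\le\int K(\cdot,z)^\alpha d\pi(z)$. Hence, for every data distribution, some Dirac measure is optimal in $\mathcal P_k$.

Choose the Dirac measure that is best for the sample. Its excess in $J_P$ is at most $(2/\alpha)\sup_z|(P_n-P)K(\cdot,z)^\alpha|$. The function $K^\alpha$ is again a Gaussian kernel, so the expectation of this supremum is at most $n^{-1/2}$. This proves the upper bound.

For $P^{1/2}$, the Dirac measures at $\pm\zeta$ are both optimal, where $\zeta>0$ solves $\zeta=R\tanh(\alpha R\zeta)$. Their slopes are opposite and nonzero, and do not depend on $k$. Lemma 3 gives the lower bound. ∎
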